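# Agnostic learning at the optimal rate takes exactly (2d+2)-wise independence

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ independent examples, every class of VC dimension $d$ can be learned agnostically at rate $n^{-1/2}$. Samples drawn with a hash function, however, are often only $k$-wise independent. We determine the least $k$ that preserves the classical rate: it is $2d+2$. From this value on, empirical risk minimization attains the rate on every domain. Below it, one fixed class defeats every learner, proper or improper, even when the inputs are independent and their distribution is known. We also show that the least $k$ is $2d$ for the rate $n^{-1/2+o(1)}$, and $d+1$ for uniform convergence at any rate. Independence of order $O(d+\log(1/\delta))$ recovers the optimal sample complexity $O((d+\log(1/\delta))/\epsilon^2)$. The lower bound hides a random shift of the label distribution inside the sampling noise, so that any $2d+1$ examples remain exactly independent.

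## 1 INTRODUCTION

Independence of the training examples is the starting point of statistical learning theory. Under this assumption, $n$ examples estimate the probabilities of all sets in a class of VC dimension $d$ to within $O(\sqrt{d/n})$, and empirical risk minimization (ERM) inherits this rate (Vapnik and Chervonenkis, 1971; Talagrand, 1994). Many sampling schemes supply less. For example, suppose that a training set is drawn from a large database by evaluating a random polynomial of degree less than $k$ at $n$ fixed points. The sample can be stored and reproduced from $k$ coefficients. Any $k$ of its members are independent, but they determine all the others.

Existing guarantees for such samples are of two kinds. The first applies a moment inequality to each set and takes a union bound. It covers general classes, but the sample size then grows with the size of the database (Goodrich and Ramos, 1997). The second avoids this loss for special classes. Its main example is the maximum of a random walk, which corresponds to thresholds on a line, a class with $d=1$. There, 4-wise independence gives the classical bound (Braverman et al., 2017; Błasiok, 2018), and 3-wise independence does not (Narayanan, 2022).

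To our knowledge, no corresponding threshold has been published for any $d\ge2$, and there are obstacles in both directions. The usual proof of the VC theorem exchanges points between two copies of the sample, which changes the joint law when the sample is dependent. In the other direction, a large empirical deviation does not rule out a good learner, since the learner might recognize the deviation as spurious.

This paper answers the following question: What is the least $k$ for which every class of VC dimension $d$ can be learned at rate $n^{-1/2}$ from every $k$-wise independent sample?

### 1.1 Contributions

**Sufficiency.** Theorem 2 shows that $(2d+2)$-wise independence gives uniform convergence at rate $n^{-1/2}$. The bound has no logarithmic factor and does not depend on the domain. With $4d$-wise independence, the dependence on $d$ is optimal as well.

**Necessity.** Theorem 3 shows that no learner attains this rate when $k\le2d+1$. The loss is a power of $\log n$ for $k\in\{2d,2d+1\}$ and a power of $n$ for smaller $k$. Together, the two results settle the question for every $d$.

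## 2 RELATED WORK

**Limited independence.** Schmidt et al. (1995) derive tail bounds for a single sum from its moments and factorial moments, and we use both kinds of bound. Pătraşcu and Thorup (2010) study how much independence particular hashing applications need. Chaining with four moments underlies the results on random walks cited above. Narayanan's 3-wise independent walk is the closest predecessor of our lower bound. It concerns the empirical deviation for $d=1$, whereas Theorem 3 concerns arbitrary learners and all $d$.

**Constructing $k$-wise independent laws.** The polynomial construction goes back to Joffe (1974). Alon et al. (1999) and Knudsen and Stöckel (2015) construct hash families with one overloaded bucket, and Example 2 is a higher-dimensional analogue of the pairwise case. We use the duality between moment constraints and nonnegative polynomials, as in Bazzi (2009). Alon et al. (2003) correct approximate independence to exact independence. O'Donnell and Zhao (2018) do so through duality and hypercontractivity, which is the argument behind Lemma 2. That argument alone loses a factor of two in the number of moments for our problem. Lemma 4 removes the loss.

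**Random distribution shifts.** Jeong and Rothenhäusler (2022) and Bansak et al. (2023) model a distribution shift as a centered random perturbation whose covariance is proportional to that of sampling noise. Lemma 3 uses perturbations of this kind with higher moments matched as well. It then reduces the remaining sampling noise to make room for them.

**Dependent data.** Yu (1994) gives rates for VC classes under $\beta$-mixing, and Adams and Nobel (2010) prove convergence under ergodic sampling. These results rely on the long-run behavior of a stationary process. They give no finite-sample guarantee under $k$-wise independence alone.

## 3 SETUP

### 3.1 Preliminaries

A sample $V_1,\dots,V_n$ is *$k$-wise independent with law $P$* if each $V_i$ has law $P$ and any $k$ or fewer of the variables are independent. We take $d\ge1$ and $k\ge2$. To avoid questions of measurability, all classes are countable families of measurable sets. For a class $\mathcal C$, write

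$$
\#A=\sum_{i=1}^n 1\{V_i\in A\},\qquad \Delta_n=\sup_{A\in\mathcal C}\Big|\frac{\#A}{n}-P(A)\Big|.
$$

Let $U_n(d,k)$ be the supremum of $\mathbb E\Delta_n$ over all classes of VC dimension at most $d$, all $P$, and all $k$-wise independent samples with law $P$.

In the learning problem, $V_i=(X_i,Y_i)$ with $Y_i\in\{-1,1\}$. We identify a classifier with the set $F$ on which it predicts $1$, and write $\operatorname{err}(F)$ for its error probability under $P$. A learner is any rule, possibly randomized, that maps the sample to a classifier $\hat F$. Its output need not belong to the reference class $\mathcal H$. The minimax excess risk is

$$
R_n(\mathcal H,k)=\inf_{\hat F}\ \sup\ \Big(\mathbb E\operatorname{err}(\hat F)-\inf_{A\in\mathcal H}\operatorname{err}(A)\Big),
$$

where the supremum is over $P$ and over $k$-wise independent samples with law $P$. Let $R_n(d,k)$ be its supremum over classes of VC dimension at most $d$.

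The error sets of the classifiers in $\mathcal H$ form a class with the same VC dimension as $\mathcal H$. The excess risk of ERM is at most twice the uniform deviation over that class. Hence

$$
R_n(d,k)\le 2U_n(d,k). \tag{1}
$$

### 3.2 Two extreme cases

We first look at what can happen when $k$ is close to $d$. Let $q>d$ be prime, let $P$ be uniform on $\mathbb F_q^2$, and let $\mathcal C$ consist of the graphs of polynomials of degree less than $d$. Each graph has probability $1/q$. Any $d$ of its points determine it, so the VC dimension is at most $d$.

Let $\phi:\mathbb F_q\to\mathbb F_q$ be a random function whose values are $k$-wise independent and uniform. Draw independent uniform $u_1,\dots,u_n$, independently of $\phi$. Put $v_i=\phi(u_i)$ at the first occurrence of each value, and draw $v_i$ independently and uniformly otherwise. The points $(u_i,v_i)$ are then $k$-wise independent with law $P$.

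**Example 1 ($k\le d$).** Take $\phi$ to be a uniform polynomial of degree less than $d$. With probability tending to one as $q\to\infty$, the whole sample lies on its graph. Thus $U_n(d,k)=1$.

**Example 2 ($k=d+1$).** A different choice of $\phi$ gives $U_n(d,d+1)\ge\frac18(2n)^{-1/(d+1)}$ for $n>d$. The proof is in Appendix A.3.

These examples concern the empirical distribution only. We now turn to larger $k$ and to arbitrary learners.

## 4 LEARNING UNDER LIMITED INDEPENDENCE

**Theorem 1 (Exact thresholds).** *Fix $d\ge1$ and $k\ge2$, and let $n\to\infty$.*

1. *$R_n(d,k)=O(n^{-1/2})$ if and only if $k\ge2d+2$. The same holds for $U_n(d,k)$.*
2. *$R_n(d,k)\le n^{-1/2+o(1)}$ if and only if $k\ge2d$. The same holds for $U_n(d,k)$.*
3. *$U_n(d,k)\to0$ if and only if $k\ge d+1$.*

The theorem follows from (1), Example 1, and Theorems 2 and 3 below, since both quantities are nonincreasing in $k$. The proofs of Theorems 2 and 3 are in Appendix A.

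Let us give some intuition for the value $2d+2$. Put $m=\lfloor k/2\rfloor$. At resolution $\epsilon$, the class has about $\epsilon^{-d}$ increments, each with standard deviation about $\sqrt{\epsilon/n}$. Control of $2m$ moments allows one of $M$ quantities to be off by $M^{1/(2m)}$ standard deviations. This suggests

$$
\text{error}\approx n^{-1/2}\sum_{\text{dyadic }\epsilon}\epsilon^{\frac12-\frac d{2m}}.
$$

The sum stays bounded exactly when $m>d$. For the upper bound, we must also control the infinitely many scales below $1/n$. For the lower bound, we must align the deviations at many scales along one member of the class, and make them indistinguishable from a real signal.

### 4.1 Upper bounds

We write $\|T\|_r=(\mathbb E|T|^r)^{1/r}$ for a real random variable $T$.

**Theorem 2 (Uniform convergence).** *Let $\mathcal C$ have VC dimension at most $d$, and let the sample be $k$-wise independent.*

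*(a) If $k\ge2d+2$ is even, then for an absolute constant $C$,*

$$
\|\Delta_n\|_k\le C\,\frac{k}{k-2d}\sqrt{\frac kn}.
$$

*(b) If $d<k\le2d$, then $\|\Delta_n\|_k\le C_d\,n^{d/k-1}\log(en)$.*

The power of $n$ in (b) is optimal at both ends of the range, by Example 2 and Theorem 3.

### 4.2 Lower bounds for arbitrary learners

The hard class lives on the disjoint union of the sets

$$
\mathcal X_j=(\mathbb Z/2^j\mathbb Z)^{d-1}\times(\mathbb Z/2^j\mathbb Z),\qquad j\ge1.
$$

For $a=(a_0,\dots,a_{d-1})\in\mathbb Z^d$, write $a(u)=a_0+\sum_{i\ge1}a_iu_i$. Define

$$
A_a=\bigcup_{j\ge1}\{(u,v)\in\mathcal X_j:\ v\equiv a(u)\bmod 2^j\},\qquad
\mathcal H_d=\{A_a:a\in\mathbb Z^d\}\cup\{\emptyset\}.
$$

In words, a concept is one integer hyperplane, reduced modulo every power of two.

**Theorem 3 (All learners).** *The class $\mathcal H_d$ has VC dimension $d$. Let $m=\lfloor k/2\rfloor$. There is $c_d>0$ such that the following bounds hold for all sufficiently large $n$.*

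*(a) If $2\le k\le2d-1$, then*

$$
R_n(\mathcal H_d,k)\ge c_d\,n^{-\frac12+\frac{d-m}{4md}}.
$$

*(b) If $k\in\{2d,2d+1\}$, then*

$$
R_n(\mathcal H_d,k)\ge c_d\,n^{-1/2}(\log n)^{s_d},
$$

*where $s_1=\frac12$ and $s_d=\frac12-\frac3{4d}$ for $d\ge2$.*

*Both bounds hold even if $X_1,\dots,X_n$ are fully independent, their distribution is known, and $\mathcal H_d$ contains a Bayes classifier.*

The proof compares two situations. In the first, the labels lean towards $-1$ everywhere, but the sample contains a random shift that favors $+1$ on a random concept $A_a$. In the second, the same shift belongs to the true distribution. Both samples are exactly $k$-wise independent, and their laws have a common component of constant mass. The learner therefore cannot decide how to label $A_a$.

### 4.3 Sample complexity

Let $k_0=4d+2\lceil\log(1/\delta)\rceil$ for $\delta\in(0,1)$, and suppose that $k\ge k_0$. Theorem 2(a) at order $k_0$ and Markov's inequality give

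$$
\Delta_n\le C\sqrt{\frac{d+\log(1/\delta)}n}\qquad\text{with probability at least }1-\delta.
$$

Thus ERM has sample complexity $O((d+\log(1/\delta))/\epsilon^2)$, the optimal order for independent data. For a database of $2^b\ge n$ records, a random polynomial over $\mathbb F_{2^b}$ produces such a sample from $k_0b$ random bits.

## 5 CONCLUSIONS AND LIMITATIONS

We determined how much independence is needed to learn VC classes at the classical rate. The answer is $2d+2$, and it is the same for ERM as for the best possible learner.

Our bounds do not give the exact rate at every smaller $k$. The power of $n$ in $U_n(d,k)$ remains open for $d+2\le k\le2d-1$, as does the power in $R_n(d,k)$ for $k<2d$. For $k\in\{2d,2d+1\}$, our powers of $\log n$ do not match. At $k=2d+2$, the constant in Theorem 2 is of order $d^{3/2}$, which may not be optimal. Finally, the thresholds are worst-case over classes, and a particular class may need less independence.

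## A PROOFS

### A.1 Proof of Theorem 2

In this subsection, $C$ denotes an absolute constant that may change from line to line. Since $\Delta_n\le1$, we may assume $d<k\le n$. We use three standard results.

- The class $\mathcal C$ has at most $(et/d)^d$ traces on $t\ge d$ points (Sauer, 1972).
- For $0<\epsilon\le1$, it has an $\epsilon$-cover in the distance $P(A\triangle A')$ consisting of at most $(C/\epsilon)^d$ of its members (Haussler, 1995).
- A binomial variable $B$ with mean $\mu$ satisfies $\|B-\mu\|_r\le C(\sqrt{r\mu}+r)$ for $r\ge1$. This is the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

We first deal with the scales below $1/n$. Let $W=(W_1,\dots,W_n)$ be fully independent draws from $P$, independent of the sample. Fix an enumeration of $\mathcal C$, and let $\pi(A)$ be the first member with the same trace on $W$ as $A$. Put $\mathcal D=\{A\triangle\pi(A):A\in\mathcal C\}$.

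**Lemma 1 (Small scales).**

$$
\Big\|\sup_{D\in\mathcal D}\big(\#D+nP(D)\big)\Big\|_k\le Ck\Big(\frac nk\Big)^{d/k}\log\frac{en}k.
$$

*Proof.* Let $W'$ be a further independent copy of $W$. Put

$$
T=\max_{D\in\mathcal D}\#D,\qquad T'=\max_{D\in\mathcal D}\sum_i1\{W_i'\in D\},\qquad \Pi=(2en/d)^d.
$$

If $T'\ge t$, some symmetric difference of two members of $\mathcal C$ contains none of the $W_i$ and at least $t$ of the $W_i'$. Such differences have at most $\Pi^2$ traces on $(W,W')$. Swap each pair $(W_i,W_i')$ independently with probability $1/2$, which preserves the joint law. A fixed trace has the stated property with probability at most $2^{-t}$. Thus $\mathbb P(T'\ge t)\le\Pi^22^{-t}$, and

$$
\|T'\|_k\le C(\log\Pi+k)\le Ck\log(en/k). \tag{2}
$$

The last step uses that $x\log(2en/x)$ is increasing on $(0,n]$.

Call a set of $k$ indices *covered* if the corresponding points all lie in one member of $\mathcal D$. Given $W$, this event depends on those $k$ points alone. By $k$-wise independence, the expected number of covered index sets is the same for the sample as for $W'$.

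For the sample, that number is at least $\binom Tk$. For $W'$, it is at most $\Pi\binom{T'}k$, because the trace of $A$ on $(W,W')$ determines the trace of $A\triangle\pi(A)$ on $W'$. Therefore

$$
\mathbb E(T-k)_+^k\le k!\,\mathbb E\binom Tk\le\Pi\,\mathbb E(T')^k,
\qquad\text{so}\qquad
\|T\|_k\le k+\Pi^{1/k}\|T'\|_k.
$$

Since $(ek/d)^{d/k}\le e$, we have $\Pi^{1/k}\le C(n/k)^{d/k}$. Finally, $\sup_DnP(D)\le\mathbb E[T'\mid W]$, whose $L^k$ norm is at most $\|T'\|_k$. Combining these bounds with (2) proves the lemma. ∎

We now chain over the remaining scales. Let $J=\lfloor\log_2(n/k)\rfloor$. For $0\le j\le J$, let $\mathcal N_j$ be a $2^{-j}$-cover as above. Let $\mathcal N_{J+1}$ be the range of $\pi$, which has at most $(en/d)^d$ members and is independent of the sample.

For $j\ge1$, give each $A\in\mathcal N_j$ a parent $A'\in\mathcal N_{j-1}$ with $P(A\triangle A')\le2^{1-j}$. For $j=0$, use the parent $\emptyset$. Let $\mathcal L_j$ consist of the resulting sets $A\setminus A'$ and $A'\setminus A$. For all $0\le j\le J+1$ and $B\in\mathcal L_j$,

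$$
|\mathcal L_j|^{1/k}\le C2^{jd/k},\qquad nP(B)\le\mu_j:=n2^{1-j},\qquad \mu_j\ge k.
$$

Let $\omega_j$ be the supremum of $\|\#B-nP(B)\|_k$ over fixed sets $B$ with $nP(B)\le\mu_j$. Telescope from $A$ to $\pi(A)$ and then through the parents. At each level, bound the $k$th power of the maximum by the sum of the $k$th powers, conditionally on $W$. With Lemma 1, this gives

$$
n\|\Delta_n\|_k\le C\sum_{j=0}^{J+1}2^{jd/k}\omega_j+Ck\Big(\frac nk\Big)^{d/k}\log\frac{en}k. \tag{3}
$$

The first $k$ moments of $\#B$ are binomial. For even $k$, it follows that $\omega_j\le C\sqrt{k\mu_j}$.

For part (a), put $\kappa=\frac12-\frac dk>0$. Then (3) gives

$$
\|\Delta_n\|_k\le C\sqrt{\frac kn}\Big(\sum_{j\ge0}2^{-j\kappa}+\Big(\frac kn\Big)^\kappa\log\frac{en}k\Big)\le\frac C\kappa\sqrt{\frac kn},
$$

as claimed.

For part (b), we also need odd $k$. Write $\mu=nP(B)$. Since $\#B\ge0$ and $k-1$ is even,

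$$
|\#B-\mu|^k\le(\#B+\mu)(\#B-\mu)^{k-1}=(\#B-\mu)^k+2\mu(\#B-\mu)^{k-1}.
$$

The right-hand side is a polynomial of degree $k$. Its expectation is therefore the binomial one, which is at most $C_d\,\mu_j^{(k+1)/2}$. Thus, for $k\le2d$ of either parity,

$$
\omega_j\le C_d\,\mu_j^{\lceil k/2\rceil/k}\le C_d\,\mu_j^{d/k}.
$$

Each of the $J+2$ summands in (3) is then at most $C_d\,n^{d/k}$. This proves (b). ∎

### A.2 Proof of Theorem 3

Fix $1\le m\le d$. It suffices to construct samples that are $(2m+1)$-wise independent. In this subsection, the constants $C,c>0$ depend only on $m$ and $d$ unless stated otherwise.

A random vector has *Gaussian moments to order $r$* if its mixed moments of total degree at most $r$ agree with those of a standard Gaussian vector. This property is preserved by orthogonal maps. Let $H_l$ be the monic Hermite polynomials, so that $H_l/\sqrt{l!}$ are orthonormal under $\mathcal N(0,1)$. They satisfy $H_l(0)^2\le l!$ and

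$$
H_l(x+s)=\sum_{i=0}^l\binom li s^{l-i}H_i(x). \tag{4}
$$

We begin with four auxiliary results.

**Lemma 2 (Bounded corrections).** *Consider finitely many independent, finitely supported random variables whose atoms all have probability at least $\pi_0$. Let $\mathcal P$ be the space of polynomials of degree at most $D$ in these variables. There is $C=C(D,\pi_0)$ such that:*

1. *$\|p\|_2\le C\|p\|_1$ for all $p\in\mathcal P$.*
2. *For each $r\in\mathcal P$, there is a function $\varphi$ of the variables with $\|\varphi\|_\infty\le C\|r\|_2$ and $\mathbb E[\varphi p]=\mathbb E[rp]$ for all $p\in\mathcal P$.*

*Proof.* The first statement is a standard consequence of hypercontractivity on finite product spaces (O'Donnell, 2014, Chapter 10). It implies that $p\mapsto\mathbb E[rp]$ has norm at most $C\|r\|_2$ on $\mathcal P\subseteq L^1$. Extend this functional by the Hahn–Banach theorem, and let $\varphi\in L^\infty$ represent the extension. ∎

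The next lemma hides a random shift in the sampling noise. Let $(p_x)$ be a distribution with positive masses on a finite set $\mathcal X$. Call a sequence $X=(X_1,\dots,X_n)$ *balanced* if each $x$ occurs at most $2np_x$ times. Products of vectors indexed by $\mathcal X$ are taken coordinatewise.

**Lemma 3 (Hiding a shift).** *There is $\rho\in(0,1]$, depending only on $m$, with the following property. Put $\tau_x=\rho/\sqrt{np_x}$. One can assign a law $\mathsf K(X,\theta)$ on $\{-1,1\}^n$ to each balanced $X$ and each $\theta\in[-\frac12,\frac12]^{\mathcal X}$ so that the following holds.*

*Let $\vartheta\in[-1,1]^{\mathcal X}$. Let $Z$ be finitely supported, with Gaussian moments to order $2m+1$, and suppose that $\vartheta+\tau Z\in[-\frac12,\frac12]^{\mathcal X}$ always. Draw $Z$, and then draw $Y\sim\mathsf K(X,\vartheta+\tau Z)$. Then $Y_1,\dots,Y_n$ are $(2m+1)$-wise independent with $\mathbb EY_i=\vartheta_{X_i}$.*

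*Proof.* Under $\mathsf K(X,\theta)$, the groups of labels at different points $x$ will be independent. Fix $x$, suppose that it occurs $t\le2np_x$ times, and drop the subscript $x$.

Start from $t$ independent signs with mean $\theta$ and variance $\sigma^2=1-\theta^2\ge3/4$. Their atoms have probability at least $1/4$, and the functions $\chi_I=\prod_{i\in I}\big((Y_i-\theta)/\sigma\big)$ are orthonormal. Define

$$
r=\sum_{1\le|I|\le2m+1}H_{|I|}(0)\Big(\frac\tau\sigma\Big)^{|I|}\chi_I.
$$

Since $t\tau^2/\sigma^2\le3\rho^2$, we have $\|r\|_2^2\le\sum_{l=1}^{2m+1}(3\rho^2)^l$. For small enough $\rho$, Lemma 2 gives a correction with $\|\varphi\|_\infty\le1$ and $\mathbb E\varphi=\mathbb Er=0$. Reweight the law of the signs by the density $1+\varphi$. This defines $\mathsf K$, under which

$$
\mathbb E\prod_{i\in I}(Y_i-\theta)=H_{|I|}(0)\tau^{|I|}\qquad\text{for }|I|\le2m+1.
$$

If $\theta=\vartheta+\tau z$, then $Y_i-\vartheta=(Y_i-\theta)+\tau z$. Expanding the product and using (4) gives

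$$
\mathbb E\prod_{i\in I}(Y_i-\vartheta)=\tau^{|I|}H_{|I|}(z).
$$

Now take any $I\subseteq\{1,\dots,n\}$ with $1\le|I|\le2m+1$, and let $l_x$ count the $i\in I$ with $X_i=x$. Averaging over $Z$,

$$
\mathbb E\prod_{i\in I}(Y_i-\vartheta_{X_i})=\mathbb E\prod_x\tau_x^{l_x}H_{l_x}(Z_x)=0,
$$

because $Z$ has Gaussian moments to order $2m+1$. These identities determine the joint law of any $2m+1$ signs, and it is the product law. ∎

Next we construct a shift with Gaussian moments that often contains large spikes along a branch of a tree.

Let $G\in\mathbb R^N$ have independent coordinates, each with the Gauss–Hermite quadrature law on $2m+1$ points. This law has Gaussian moments to order $4m+1$. Let $\Omega$ be the finite support of $G$. For a multi-index $\alpha$, put $h_\alpha(x)=\prod_iH_{\alpha_i}(x_i)/\sqrt{\alpha_i!}$. The functions $h_\alpha(G)$ with $|\alpha|\le2m$ are orthonormal and bounded by $C$.

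Call a polynomial $p=\sum_\alpha\hat p_\alpha h_\alpha$ *admissible* if it has degree at most $2m$, is nonnegative on $\Omega$, and satisfies $\mathbb Ep(G)=1$. By Lemma 2, an admissible polynomial satisfies

$$
\sum_\alpha\hat p_\alpha^2\le C. \tag{5}
$$

For coefficients of degree greater than $m$, nonnegativity gives a stronger bound.

**Lemma 4 (Disjoint blocks).** *Let $I_0,I_1,\dots,I_t$ be disjoint sets of coordinates. For $1\le b\le t$, let $\eta_b$ be a multi-index supported on $I_0$ with $|\eta_b|\le2m$. If $p$ is admissible, then*

$$
\sum_{b=1}^t y_b\le C,\qquad\text{where}\quad
y_b=\Big(\sum_{\operatorname{supp}\alpha\subseteq I_b,\ m<|\alpha|\le2m}\hat p_{\eta_b+\alpha}^2\Big)^{1/2}.
$$

*Proof.* Discard the blocks with $y_b=0$. Let $r_b=y_b^{-1}\sum_\alpha\hat p_{\eta_b+\alpha}h_\alpha$, with the same range of summation, so that $\|r_b\|_2=1$. Lemma 2, applied to the coordinates in $I_b$, gives a function $\varphi_b$ of these coordinates with $|\varphi_b|\le C$. It is orthogonal to all polynomials of degree at most $m$ in them, and $\mathbb E[h_{\eta_b}\varphi_bp]=y_b$.

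Choose $c>0$ so that $c|h_{\eta_b}\varphi_b|\le1$ on $\Omega$. Then

$$
0\le\mathbb E\Big[p\prod_b(1-c\,h_{\eta_b}\varphi_b)\Big].
$$

Expand the product, and consider a term that contains two different factors $\varphi_b$ and $\varphi_{b'}$. Each monomial of $p$ has degree at most $m$ in one of these two blocks. Integrating over that block gives zero. The remaining terms sum to $1-c\sum_by_b$, which proves the lemma. ∎

Consider a forest with levels $1,\dots,L$ and $M_j$ nodes at level $j$. Each node at level $j<L$ has exactly $M_{j+1}/M_j\ge2$ children. Identify the nodes with distinct coordinates of $\mathbb R^N$, and write $e_b$ for the unit vector of node $b$.

Let $(b_1,\dots,b_L)$ be a uniformly random branch. Let $\sigma_j$ be a uniform sign that is independent of $(b_1,\dots,b_j,\sigma_1,\dots,\sigma_{j-1})$. All these variables are independent of $G$. Define

$$
S=\sum_{j=1}^L\sigma_jz_je_{b_j},\qquad z_j=\lambda M_j^{1/(2m)},\qquad
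\lambda=\begin{cases}1,&m=1,\\ L^{-3/(4m)},&m\ge2.\end{cases} \tag{6}
$$

**Lemma 5 (Spikes along a branch).** *There is a finitely supported $Z\in\mathbb R^N$ with Gaussian moments to order $2m+1$ and Euclidean length at most $C\sqrt N$ such that*

$$
\operatorname{law}(Z)\ge w\operatorname{law}(G+S),
$$

*where $w>0$ depends only on $m$.*

*Proof.* The main step is to show that every admissible $p$ satisfies

$$
\mathbb Ep(G+S)\le C_0 \tag{7}
$$

for a constant $C_0=C_0(m)$. By (4),

$$
\mathbb Ep(G+S)=1+\sum_{1\le|\alpha|\le2m}\hat p_\alpha\frac{\mathbb ES^\alpha}{\sqrt{\alpha!}}.
$$

Suppose first that $m=1$. The assumption on the signs gives $\mathbb ES=0$ and $\mathbb ES_bS_{b'}=0$ for $b\ne b'$. Also, $\mathbb ES_b^2=1$ for every node $b$. Lemma 4 with singleton blocks gives $\sum_b|\hat p_{2e_b}|\le C$, which proves (7).

Now let $m\ge2$. Only multi-indices supported on a single branch contribute. List the levels of such an $\alpha$, with multiplicity, as $j_1\le\dots\le j_{|\alpha|}$. This list and the deepest node determine $\alpha$, and

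$$
|\mathbb ES^\alpha|\le t_\alpha:=\frac{z_{j_1}\cdots z_{j_{|\alpha|}}}{M_{j_{|\alpha|}}}.
$$

Since $M_j$ grows geometrically, $\sum_{i\le j}z_i\le Cz_j$ and $\sum_{i\le j}z_i^2\le Cz_j^2$. Using $\lambda^m=L^{-3/4}$, we obtain for $1\le l\le m$

$$
\sum_{j_1\le\dots\le j_l}\frac{z_{j_1}^2\cdots z_{j_l}^2}{M_{j_l}}
\le C\lambda^{2l}\sum_jM_j^{l/m-1}\le
\begin{cases}C,&l<m,\\ CL^{-1/2},&l=m,\end{cases} \tag{8}
$$

$$
\sum_{j_1\le\dots\le j_l}\frac{z_{j_1}\cdots z_{j_l}}{\sqrt{M_{j_l}}}
\le C\lambda^l\sum_jM_j^{(l/m-1)/2}\le CL^{1/4}. \tag{9}
$$

*Degrees at most $m$.* The left-hand side of (8) equals $\sum_{|\alpha|=l}t_\alpha^2$. By (5) and Cauchy–Schwarz, these degrees contribute at most $C$.

*Degrees greater than $m$.* Let $|\alpha|=l+m$ with $1\le l\le m$. Fix the first $l$ levels $j_1,\dots,j_l$, and put $i=j_l$. Let $I_0$ consist of the nodes at levels less than $i$. For each node $b$ at level $i$, let $I_b$ be the subtree rooted at $b$.

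Each $\alpha$ with these first $l$ levels has a unique node $b$ at level $i$, and it splits as $\alpha=\eta_b+\alpha'$. Here $\eta_b$ is supported on $I_0$ and is determined by $b$ and the fixed levels. The part $\alpha'$ is supported on $I_b$ and has degree at least $m+1$.

Given $b$ and the last $m$ levels, there are $M_{j_{l+m}}/M_i$ choices of deepest node. By the case $l=m$ of (8), the multi-indices belonging to $b$ therefore satisfy

$$
\sum_\alpha t_\alpha^2\le\frac{z_{j_1}^2\cdots z_{j_l}^2}{M_i}\,CL^{-1/2}.
$$

Apply Cauchy–Schwarz within each block and Lemma 4 across blocks. The multi-indices with the fixed first $l$ levels contribute at most

$$
CL^{-1/4}\,\frac{z_{j_1}\cdots z_{j_l}}{\sqrt{M_{j_l}}}.
$$

By (9), the sum over $j_1,\dots,j_l$ is at most $C$. This proves (7).

A polynomial of degree at most $2m$ that vanishes on $\Omega$ is zero. Hence, by (7) and scaling, the functional

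$$
p\longmapsto\mathbb Ep(G)-C_0^{-1}\mathbb Ep(G+S)
$$

is nonnegative on all polynomials of degree at most $2m$ that are nonnegative on $\Omega$. By Farkas' lemma, it equals integration against a nonnegative measure $\nu$ on $\Omega$. Therefore $\nu+C_0^{-1}\operatorname{law}(G+S)$ is a probability law with Gaussian moments to order $2m$.

Let $Z$ be a draw from this law multiplied by an independent uniform sign. Its even moments are unchanged and its odd moments vanish, so it has Gaussian moments to order $2m+1$. The domination holds with $w=1/(2C_0)$. Finally, points of $\Omega$ have length at most $C\sqrt N$, and the squared length of $S$ is $\sum_jz_j^2\le\sum_jM_j\le N$. ∎

We can now prove the theorem.

**The VC dimension.** The $d$ points $(u,0)\in\mathcal X_1$, where $u$ is zero or a unit vector, are shattered. Indeed, the values $a_0,a_0+a_1,\dots,a_0+a_{d-1}$ can be chosen freely.

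For the upper bound we use a standard argument for cosets in modules (compare Aschenbrenner et al., 2013). Suppose that $d+1$ points $x_i=(u^i,v^i)\in\mathcal X_{j_i}$ are shattered. Choose $a$ so that $A_a$ contains all of them, and $a^i$ so that $A_{a^i}$ contains all except $x_i$. The $d+1$ vectors $a^i-a\in\mathbb Z^d$ satisfy a nontrivial integer relation $\sum_ic_i(a^i-a)=0$. After dividing by the greatest common divisor, some $c_r$ is odd.

Evaluate the relation at $u^r$ modulo $2^{j_r}$. The terms with $i\ne r$ vanish, and $c_r$ is invertible. Hence $a^r(u^r)\equiv a(u^r)\equiv v^r$, which contradicts $x_r\notin A_{a^r}$.

**An orthogonal system.** Choose $L$ consecutive positive integers, and let $q_1<\dots<q_L$ be the corresponding powers of two. From now on, *level $j$* denotes the part of the domain with modulus $q_j$. Let $\mathcal X$ be the union of these levels, and let $N=|\mathcal X|$. Give each point of level $j$ the mass $p_x=1/(Lq_j^d)$. Let $\psi_{j,a}$ vanish outside level $j$, and on level $j$ put

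$$
\psi_{j,a}(u,v)=1\{v\equiv a(u)\}-1\{v\equiv a(u)+q_j/2\}.
$$

Its squared Euclidean length is $2q_j^{d-1}$. Adding $q_j/2$ to $a_0$ changes its sign.

Let the nodes at level $j$ be the integer vectors $b$ with $0\le b_0<q_j/2$ and $0\le b_i<q_j$ for $i\ge1$. There are $M_j=q_j^d/2$ of them. For distinct nodes $b,b'$ and $f=b-b'$,

$$
\langle\psi_{j,b},\psi_{j,b'}\rangle=2\,|\{u:f(u)\equiv0\}|-2\,|\{u:f(u)\equiv q_j/2\}|.
$$

If the linear part of $f$ is zero, both sets are empty. Otherwise, the image of the linear part is a nonzero subgroup of $\mathbb Z/q_j\mathbb Z$, and so contains $q_j/2$. A translation of $u$ then exchanges the two sets. In both cases the inner product is zero.

Normalize the vectors $\psi_{j,b}$, call them $e_b$, and extend them to an orthonormal basis of $\mathbb R^{\mathcal X}$. We apply Lemma 5 in this basis.

Draw $a$ uniformly from $\{0,\dots,q_L-1\}^d$. Its node at level $j$ is obtained by reducing $a_0$ modulo $q_j/2$ and the other coordinates modulo $q_j$. This gives a uniform branch in a forest with $2^d$ children per node. Let $\sigma_j=\pm1$ according as the binary digit of $a_0$ with weight $q_j/2$ is $0$ or $1$. This sign is independent of the node at level $j$, which determines all earlier nodes and signs. The vector in (6) is therefore

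$$
S_a=\sum_{j=1}^L\frac{z_j}{\sqrt{2q_j^{d-1}}}\,\psi_{j,a}.
$$

With $\tau$ as in Lemma 3,

$$
\tau S_a=\sum_j\beta_j\psi_{j,a},\qquad \beta_j=\rho z_j\sqrt{\frac{Lq_j}{2n}}.
$$

**The instances.** Let $Z$ be given by Lemma 5. Define $\vartheta^\circ_x=-\beta_j/2$ on level $j$, and $\vartheta^a=\vartheta^\circ+\tau S_a$. We use the following instances.

- In the *null instance*, $\mathbb E[Y\mid X=x]=\vartheta^\circ_x$, and the random shift is $Z$.
- In *instance $a$*, $\mathbb E[Y\mid X=x]=\vartheta^a_x$, and the random shift is $G$.

In each instance, draw $X_1,\dots,X_n$ independently from $(p_x)$, and independently of the shift. If they are balanced, generate the labels by Lemma 3. Otherwise, generate the labels independently with the prescribed conditional means.

Both shifts have Gaussian moments to order $2m+1$ in the standard basis of $\mathbb R^{\mathcal X}$. The vectors $Z$, $G$ and $S_a$ have length at most $C\sqrt N$, and $\tau_x\le\sqrt{LN/n}$. Thus the range condition in Lemma 3 holds if

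$$
n\ge C_1LN^2 \tag{10}
$$

for a large enough constant $C_1\ge2$. Given all the inputs, any $2m+1$ labels are then independent with the prescribed means. Hence every instance produces a $(2m+1)$-wise independent sample with the prescribed law. By Chebyshev's inequality, the inputs fail to be balanced with probability at most

$$
\sum_x\frac1{np_x}\le\frac{LN^2}n\le\frac12.
$$

**The risk.** In the null instance, $\emptyset$ is a Bayes classifier. In instance $a$, the conditional mean on level $j$ is $\beta_j/2$ on $A_a$ and negative elsewhere, so $A_a$ is a Bayes classifier. The excess risks $\mathcal E_\circ(F)$ and $\mathcal E_a(F)$ are therefore nonnegative for every classifier $F$.

On level $j$, the set $A_a$ has mass $1/(Lq_j)$, and the two conditional means there are $-\beta_j/2$ and $\beta_j/2$. At each of its points, $F$ disagrees with one of the two Bayes classifiers. Thus

$$
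\mathcal E_\circ(F)+\mathcal E_a(F)\ge g:=\sum_{j=1}^L\frac{\beta_j}{2Lq_j}\ge\frac{c\lambda}{\sqrt{nL}}\sum_{j=1}^Lq_j^{(d-m)/(2m)}. \tag{11}
$$

Let $Q_a$ be the law of the sample in instance $a$, restricted to balanced inputs. It has mass at least $1/2$. Its labels are drawn from

$$
\mathsf K(X,\vartheta^a+\tau G)=\mathsf K\big(X,\vartheta^\circ+\tau(G+S_a)\big).
$$

By Lemma 5, the law of the null sample therefore dominates $w\,\mathbb E_aQ_a$.

Suppose that a learner has expected excess risk at most $R$ in every instance. Averaging also over its internal randomness, we obtain

$$
\frac Rw+R\ \ge\ \mathbb E_a\int\big(\mathcal E_\circ(\hat F)+\mathcal E_a(\hat F)\big)\,dQ_a\ \ge\ \frac g2.
$$

Hence $R_n(\mathcal H_d,k)\ge cg$.

For part (a), take $L=1$, and let $q_1$ be the largest power of two with $C_1q_1^{2d}\le n$. Then (10) holds, $\lambda=1$, and $q_1\ge cn^{1/(2d)}$. Equation (11) gives

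$$
g\ge c\,n^{-\frac12+\frac{d-m}{4md}}.
$$

For part (b), we have $m=d$. Take $q_j=2^j$ and $L=\lfloor\log_2(n)/(3d)\rfloor$. Then $N\le2n^{1/3}$, so (10) holds for large $n$. Equations (6) and (11) give

$$
g\ge c\lambda\sqrt{L/n}\ge c\,n^{-1/2}(\log n)^{s_d}.
$$

This completes the proof. ∎

### A.3 Proof of Example 2

Choose a prime $q\in[n,2n]$, and put $\eta=(q-1)^{-1/(d+1)}$. Draw $\phi$ by one of the following two rules, each with probability $1/2$.

1. Draw a uniform polynomial $f$ of degree less than $d$. Independently for each $u$, put $\phi(u)=f(u)$ with probability $\eta$, and otherwise draw $\phi(u)$ uniformly.
2. Let $\phi$ be a uniform polynomial of degree exactly $d$.

Fix $d+1$ distinct arguments. Let $\mathsf U$ be the uniform law on $\mathbb F_q^{d+1}$, and let $\mathsf C$ be the law of the values of $f$ at these arguments.

Under the first rule, the values of $\phi$ are uniform as soon as one of them is redrawn. Their law is thus $\mathsf U+(\mathsf C-\mathsf U)/(q-1)$. Under the second rule, their law is

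$$
\frac{q\mathsf U-\mathsf C}{q-1}=\mathsf U-\frac{\mathsf C-\mathsf U}{q-1}.
$$

The average is $\mathsf U$, so $\phi$ has $(d+1)$-wise independent uniform values.

Generate the sample as in Section 3.2. The expected number of first occurrences is at least $\sum_{i=1}^n(1-(i-1)/q)\ge n/2$. Under the first rule, each of them lies on the graph of $f$ with probability $1/q+\eta(1-1/q)$. Every other sample point does so with probability $1/q$. Therefore

$$
\mathbb E\Delta_n\ge\frac12\cdot\frac12\cdot\eta\Big(1-\frac1q\Big)\ge\frac18(2n)^{-1/(d+1)}.\qquad∎
$$
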